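# Rising Policies for Rising Rested Bandits: Lower Bounds and Near-Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns stochastic rising rested bandits, in which the expected reward of each arm is a non-decreasing and concave function of its number of pulls. Such arms are meant to model learning algorithms. A bandit policy is a learning algorithm too, so we ask whether it can be a rising arm itself. We call a policy *rising* if its own expected reward is non-decreasing and concave in time, from the first round and on every instance. When the increments of the arms are at most $bn^{-c}$, with $b$ and $c\in(1,3/2]$ known, we construct a rising policy with regret $\widetilde O(T^{2-c})$, which is optimal up to logarithms. The property nevertheless has a price. For $c<9/8$, no rising policy matches the guarantees that R-ed-UCB gives without knowing $c$. With $K$ stationary arms, the optimal anytime regret of rising policies is $\Theta(\sqrt{KT\log K})$, against $\Theta(\sqrt{KT})$ for unrestricted policies.

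## 1. Introduction

In a multi-armed bandit, a learner repeatedly pulls one of $K$ arms and sees only the reward of that arm. In a *rested* bandit, pulling an arm also changes it. Fiandri, Metelli and Trovò [1] study the *rising* case, where every arm improves with diminishing returns. Their main application is online model selection: an arm is a learning algorithm, and a pull is one step of training.

This application presumes that good learners have non-decreasing and concave learning curves. The presumption can be tested inside the model. A policy for a rising bandit is itself a learner, and it becomes an arm whenever selection is nested, for instance when hyperparameters are chosen within each family of algorithms. Can a policy learn a rising bandit and remain a rising arm?

The requirement is delicate. Moving pulls to an improving arm makes that arm improve faster per round, which bends the policy's curve upward. Moreover, a concave curve can never speed up. Any progress that the policy will make later must already be under way before it can tell which arm is best.

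**Original Contribution.** We study regret minimization by rising policies. Specifically:

- we design Rise-IGW, which is rising whenever the increments are at most $bn^{-c}$, has near-optimal regret $\widetilde O(T^{2-c})$, and has its own increments bounded by $\widetilde O(t^{-c})$ (Theorem 3);
- we show that a rising policy pays a polynomial price for adapting to $c$ in the way R-ed-UCB does (Theorem 2);
- we prove that, with stationary arms, rising policies lose a factor $\sqrt{\log K}$ (Theorem 1), and we design Rise-KO, which matches this bound up to an absolute constant (Theorem 4).

## 2. Related Works

**Rising Bandits.** The deterministic model is due to Heidari et al. [2]. R-ed-UCB [3, 1] needs neither the horizon nor $c$. Its regret is $\widetilde O(T^{2/3})$ on stationary instances and $\widetilde O(T^{1/c})$ for $1<c\le 3/2$. Later work treats linear drift [4] and combinatorial actions [5], and the latter also has a lower bound of order $T^{2-c}$. These papers constrain the curves of the arms and leave the curve of the policy free.

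**Monotone Learning.** Bousquet et al. [6] make any classification algorithm monotone in expectation. We borrow their idea of degrading a learner on purpose to create room for later errors. For stationary bandits, absolutely expedient rules improve in expectation at every step [7], and several algorithms are monotone on average over a prior [8]. We know of no published regret guarantee for policies whose curve is concave on every instance.

**Algorithmic Tools.** We use inverse-gap weights, which go back to Abe and Long [9], and knockout rounds of growing length, as in Sequential Halving [10, 11]. The logarithm in Theorem 1 comes from a sum over scales, as it does in fixed-budget best-arm identification [12].

## 3. Problem Setting

There are $K\ge2$ arms. The $n$-th pull of arm $i$ returns $X_{i,n}\in[0,1]$, with mean $\mu_i(n)$. The entries of the table $(X_{i,n})$ are independent.

**Rising Bandits.** Let $\gamma_i(n)=\mu_i(n+1)-\mu_i(n)$ and $\kappa_i(n)=\gamma_i(n)-\gamma_i(n+1)$. The bandit is *rising* if both are non-negative for all $i$ and $n\ge1$. We write $\mu_i^\infty=\lim_n\mu_i(n)$ and $\mu^*=\max_i\mu_i^\infty$.

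**Learning Problem.** Policies may be randomized and are not told the horizon. Let $I_t$ be the arm pulled at round $t$, and $N_{i,t}$ the number of pulls of arm $i$ in the first $t$ rounds. The *curve* and the regret of a policy $\pi$ are
$$m(t)=\mathbb E\,\mu_{I_t}(N_{I_t,t}),\qquad R(\pi,T)=\max_i\sum_{n\le T}\mu_i(n)-\sum_{t\le T}m(t).$$

**Definition (Rising Policy).** *A policy is rising on a class of instances if, on each of them, $m$ is non-decreasing and concave on $\{1,2,\dots\}$.*

A bounded concave sequence is non-decreasing, so only concavity has to be proved.

**Problem Characterization.** Let $\mathcal M_0$ be the class of stationary instances. Let $\mathcal M_{c,b}$ be the class of rising instances with $\gamma_i(n)\le bn^{-c}$ for all $i$ and $n$.

For unrestricted policies, the optimal anytime regret on $\mathcal M_0$ is $\Theta(\sqrt{KT})$ for $T\ge K$ [13, 14]. On $\mathcal M_{c,b}$, every policy has worst-case regret $\Omega(T^{2-c})$. Indeed, [1] gives two deterministic instances with increments at most $1/T$ that force regret $\lfloor T/64\rfloor$. It suffices to keep them constant after $T$ pulls and multiply them by $\min\{1,b\}T^{1-c}$.

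Both of our algorithms first replace each reward $X$ by a Bernoulli variable with mean $1/4+X/2$. This changes all curves by the same affine map. In their analysis we therefore assume Bernoulli rewards with means in $[1/4,3/4]$.

## 4. Lower Bounds for Rising Policies

This section gives two ways in which rising policies are weaker than unrestricted ones. All proofs are in Appendix A.

### 4.1. Stationary Arms

**Theorem 1 (Price of Concavity).** *Let $\pi$ be rising on $\mathcal M_0$, with $R(\pi,T)\le\sqrt{BT}$ on $\mathcal M_0$ for all $T\le K^2$. Then $B\ge K\log K/C$, where $C$ is an absolute constant.*

Suppose that one arm is better than the others by $\Delta$. The policy must find it within about $B/\Delta^2$ rounds. By concavity, it must play it at an earlier round $n$ with probability of order $n\Delta^2/B$. This requires testing about $Kn\Delta^2/B$ arms to accuracy $\Delta$, which costs $Kn/B$ pulls. There are about $\log K$ relevant scales of $\Delta$, and they share $n$ pulls.

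### 4.2. Rising Arms with Unknown Decay

**Theorem 2 (Price of Adaptation).** *Let $K=2$ and $1<c<9/7$. Let $\pi$ be rising on $\mathcal M_{c,1}$, with worst-case regret at most $T^{2/3+o(1)}$ on $\mathcal M_0$. Then, along an unbounded sequence of horizons,*
$$\sup_{\mathcal M_{c,1}}R(\pi,T)\ \ge\ T^{\frac{27-16c}{18-7c}-o(1)}.$$

The exponent exceeds $2-c$ throughout this range, and it exceeds $1/c$ when $c<9/8$. Thus no modification of R-ed-UCB can be rising and keep both of its rates.

## 5. The Rise-IGW Algorithm

We now construct a rising policy for $\mathcal M_{c,b}$. Put $\alpha=c-1$. The parameters are a small $\eta$ and a large $M$, and we set
$$\ell(s)=\log(M+s),\qquad y(s)=\frac{s^\alpha}{M\ell(s)^4},\qquad \theta(s)=\frac14+\frac1{\ell(s)}.$$
Let $p(t)$ be the distribution from which $I_t$ is drawn. After $n$ rounds, the policy computes two statistics.

*Certified gaps.* Around the empirical mean of each arm (zero if the arm is unpulled), take an interval of radius $C_0\sqrt{\ell(n)}\,(N_{i,n}+1)^{-\alpha}$, where $C_0=C_0(K,b,c)$. Let $\widehat\Delta_i(n)$ be the positive part of the largest lower endpoint minus the upper endpoint of arm $i$.

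*Recent advantages.* For each $i$, average $\mathbf 1\{I_s=i\}X_{I_s,N_{I_s,s}}/p_i(s)$ over the rounds $s\in(n/2,n]$. Subtract the mean of these $K$ averages, and call the result $Z_i(n)$.

> **Algorithm 1: Rise-IGW**
>
> 1. Draw once, independently, a uniform arm $J$, a number $P\sim\mathrm{Beta}(4,4)$, and a mode. For real $s>0$, the mode defines a *resting allocation* $q^\circ(s)$:
>    - *linear* (probability $1-2\eta^3$): $q_i^\circ(s)=\big(1+y(s)Z_i(\lceil s\rceil)\big)/K$;
>    - *tilted* (probability $\eta^3$): $q_i^\circ(s)=(1-\theta(s))/K+\theta(s)\mathbf 1\{i=J\}$;
>    - *constant* (probability $\eta^3$): $q^\circ_J=P$, and the other arms share $1-P$ equally.
> 2. Set $q_i(s)\propto 1/\big(1+y(s)\widehat\Delta_i(\lceil s\rceil)\big)$ if $y(s)\max_i\widehat\Delta_i(\lceil s\rceil)>\eta$, or if the mode is linear and $y(s)\|Z(\lceil s\rceil)\|_\infty>1/2$. Otherwise set $q(s)=q^\circ(s)$. Also set $q(0)=q^\circ(0)$, with $Z(0)=0$.
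> 3. At round $t$, draw $I_t$ from $p(t)=\int f(u)\,q(u(t-1))\,du$, where $f$ is a fixed smooth density supported in $[1/2,1]$.

Each mode supplies a different kind of concavity while the arms are nearly tied. The linear mode gains in proportion to the concave function $y$ when the means differ. The tilted mode spreads its pulls more and more evenly, which gives strict concavity even when the arms grow linearly. The constant mode randomizes the pull counts, so that a bend in an arm's curve is felt at every later round.

**Theorem 3.** *Let $K\ge2$, $b>0$ and $c\in(1,3/2]$. There are $\eta,M,C$, depending only on $(K,b,c)$, such that Rise-IGW is rising on $\mathcal M_{c,b}$ and satisfies $\mu^*-m(t)\le Ct^{1-c}\log^4(2t)$. Consequently, for all $T,t\ge1$ and after enlarging $C$,*
$$R(\text{Rise-IGW},T)\le CT^{2-c}\log^4(2T),\qquad m(t+1)-m(t)\le Ct^{-c}\log^4(2t).$$

The regret matches the unrestricted lower bound up to logarithms. The second inequality says that the policy's curve lies, up to logarithms, in the same class as the curves of its arms. For $c>3/2$, running the policy with $c=3/2$ gives regret $\widetilde O(\sqrt T)$.

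## 6. The Rise-KO Algorithm

For stationary arms, a different construction attains the bound of Theorem 1. Notation is local to this section. Let $\eta$ be a small and $M$ a large absolute constant, and set
$$L=\log_2(MK),\qquad A=2^{1+1/L}\le 2.2.$$
Let $\bar\mu$ be the average of the $K$ means. The *gain* of arm $a$ is $G_a=\mu_a-\bar\mu$. We put $\Delta=\max_aG_a$ and assume $\Delta>0$, since otherwise every policy is rising and has no regret.

### 6.1. The Knockout Ladder

A *comparison* pulls two arms once each and favours the larger reward, breaking ties fairly. For $r\ge0$, let $n_r$ be the least odd integer that is at least $100A^{(r-12)_+}$. The level-$r$ *test* follows the majority of $n_r$ comparisons with probability $(2/3)^{(12-r)_+}$, and tosses a fair coin otherwise.

A level-$r$ *match* pulls both arms $n_r$ times. At level $0$ it applies the level-$0$ test. At level $r\ge1$ it applies the level-$r$ test with probability $1/4$, and otherwise the rule of the level-$(r-1)$ match.

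To draw a *seed*, pull a uniform arm, keep it if it pays $1$, and otherwise replace it by a fresh uniform arm. A seed has law $\pi_0(a)=(1+G_a)/K$. For $r\ge0$, let $\pi_{r+1}$ be the law of the winner of a level-$r$ match between two independent draws from $\pi_r$. For $r<0$, let $\pi_r$ be the law of an arm that is a seed with probability $A^{r/2}$ and is uniform otherwise. Put $g_r=\mathbb E_{\pi_r}G$ and $d_r=g_{r+1}-g_r$.

**Lemma 1 (Ladder).** *With absolute implied constants, for all $r\in\mathbb Z$:*

1. *the law of $G$ under $\pi_r$ increases stochastically with $r$, and $d_r\le 2d_{r-1}-d_{r-1}^2/(2\Delta)$;*
2. *for each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that $g_r\ge(1-\varepsilon)\Delta$ whenever $A^r\Delta^2\ge C_\varepsilon K$;*
3. *if $g_r\le\Delta/2$, then $d_r\gtrsim A^r\Delta^3/K$;*
4. *$K^{-1}\Delta\min\{1,\Delta A^{r/2}\}\lesssim g_r\lesssim K^2\Delta^2A^{r/2}$.*

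A level-$j$ winner costs $O(\sum_{r\le j}2^{j-r}A^r)=O(LA^j)$ pulls. Each level thus multiplies the budget by $A>2$, while the improvement at most doubles. The factor $L$ in the cost is the logarithm of Theorem 1.

### 6.2. The Policy

Round $1$ draws a *spare seed*, from which all draws at negative levels are made. The policy then follows a process in continuous *virtual time*. It draws $U=U_1U_2U_3$, where the factors are independent on $[1/A,1]$ with densities proportional to $1$, $u^{-1}$ and $u^{-2}$. At round $t+1$ it pulls the arm held at virtual time $Ut$.

A virtual pull holds an arm on a half-open interval of length at least $1$, and returns the first real reward obtained in that interval. Since $U\le1$, such a reward exists, and the law of the virtual process does not depend on $U$. Virtual pulls are stretched evenly to fill the time allotted to them.

For $j\in\mathbb Z$, set
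$$t_j=\frac{204\,A^j}{\eta(1-2/A)},\qquad \epsilon_j=\sqrt{MKL/t_j},\qquad \phi(x)=\frac{x^2}{(1+x)^2}.$$
Phase $j$ is the interval $[t_j,t_{j+1})$. Its *preparation* consists of four stages of length $\eta t_j$ each. The rest is its *main part*.

> **Algorithm 2: Rise-KO, phase $j\ge0$**
>
> *Stage 1.* Make up to $N=\lfloor\eta t_j/K\rfloor$ sweeps, each pulling all arms in a fresh random order. Stop after the first sweep $N'$ at which the largest reward total exceeds the average total by at least $N\epsilon_j$. The phase is *active* if this happens and *passive* otherwise. If $N=0$, hold a uniform arm; the phase is passive.
>
> *Active phase.* Run MOSS [15], with randomly permuted labels, for the rest of the preparation. In the main part, hold the arm of a uniformly chosen MOSS pull with probability $\phi(N/N')$, and a uniform arm otherwise.
>
> *Passive phase.*
> - *Stage 2.* Make $\lfloor\eta t_j\rfloor$ uniform pulls. Use $2^{j+1}$ of them to draw seeds, and the others to estimate $\bar\mu$.
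> - *Stage 3.* Go through blocks $k=\dots,3,2,1$ of lengths $\eta t_j(1-2/A)(2/A)^{k-1}$. In a block $k>j$, hold a draw from $\pi_{j-k}$. In a block $k\le j$, play the $2^k$ matches of level $j-k$. This leaves independent arms $a,a'\sim\pi_j$.
> - *Stage 4.* Pull $a'$ exactly $\lfloor\eta t_j\rfloor$ times, obtaining an estimate $\widehat G$ of $G_{a'}$. Put $\widehat\omega=\phi(\widehat G_+/\epsilon_j)$.
> - *Main part.* With probability $\eta+(1-2\eta)\widehat\omega$, hold $a$. With probability $\eta$, hold the first draw from $\pi_{j-k}$, where $k$ is uniform on $\{0,\dots,\lceil 8L\rceil-1\}$. Otherwise hold a uniform arm.

The matches fit in their blocks because $n_r\le102A^r$. Phases $j<0$ are passive and make no virtual pulls. They hold arms with the laws listed above and use $\widehat\omega=0$.

**Theorem 4.** *Rise-KO is rising on $\mathcal M_0$. For an absolute constant $C$ and all $K\ge2$ and $T\ge1$, its regret is at most $C\sqrt{KT\log K}$.*

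Together, Theorems 1 and 4 give
$$\inf_{\pi\text{ rising on }\mathcal M_0}\ \sup_{T\ge1}\ \sup_{\mathcal M_0}\ \frac{R(\pi,T)}{\sqrt T}=\Theta\big(\sqrt{K\log K}\big).$$

## 7. Conclusions and Future Works

A policy can learn a rising bandit at a near-optimal rate and remain a rising arm, provided that it knows a polynomial bound on the increments. It cannot also be as adaptive as R-ed-UCB. With stationary arms, the cost of being rising is exactly of order $\sqrt{\log K}$.

These are existence results with unoptimized constants, and we report no experiments. Rise-IGW is proved rising only on $\mathcal M_{c,b}$. We do not know whether a single policy can be rising and no-regret on every rising instance, or whether the exponent in Theorem 2 is tight. Finally, the rewards of a learner are dependent across rounds, so nesting Theorem 3 would require extending it to dependent noise.

## Appendix A. Proofs and Derivations

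### A.1. Proofs of Section 4

**Proof of Theorem 1.** The classical lower bound [13] gives $B\gtrsim K$. After enlarging $B$ by an absolute factor, we may assume $B\ge K$.

Under $\mathbb P_0$, let all arms be Bernoulli$(1/2)$. Under $\mathbb P_{i,\Delta}$, raise arm $i$ to $1/2+\Delta$, where $\Delta\le1/4$. The function $\psi(t)=K^{-1}\sum_i\mathbb P_{i,\Delta}(I_t=i)$ is non-negative, non-decreasing and concave.

Let $T=\lceil4B/\Delta^2\rceil$. If $T\le K^2$, the regret bound gives $\psi(T)\ge1/2$. Put $n=16K\le T-1$ and $x=1/(2\Delta)$. By concavity,
$$\psi(n+1)\ge\frac{n}{2(T-1)}\ge\frac{K}{2Bx^2}.\tag{1}$$

Let $S_i(t)$ be the number of successes minus failures of arm $i$ by round $t$, and let $S_i^*=\max_{0\le t\le n}S_i(t)$. The likelihood ratio of $\mathbb P_{i,\Delta}$ to $\mathbb P_0$ at round $t$ is at most $e^{2\Delta S_i(t)}$. It is therefore at most $e$ before $S_i$ reaches $x$, and at most $1.5e<5$ at the round where it does. Hence
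$$\mathbb P_{i,\Delta}(I_{n+1}=i)\le5\,\mathbb P_0(I_{n+1}=i)+5\,\mathbb P_0(S_i^*\ge x).$$
Sum over $i$ and use (1). For $4\le x^2\le K^2/(20B)$ we have $T\le K^2$, so
$$\sum_i\mathbb P_0(S_i^*\ge x)\ge\frac{K^2}{10Bx^2}-1\ge\frac{K^2}{20Bx^2}.$$

Under $\mathbb P_0$, each $S_i$ is a martingale with $\mathbb E_0S_i(n)^2=\mathbb E_0N_{i,n}$. Doob's inequality and integration against $2x\,dx$ give
$$64K=4n\ge\sum_i\mathbb E_0(S_i^*)^2\ge\frac{K^2}{20B}\log\frac{K^2}{80B}.$$
Thus either $B\ge K^{3/2}/80$ or $B\ge K\log K/2560$. ∎

**Proof of Theorem 2.** For a large integer $\tau$, put $s=(2\tau)^{-c}/4$ and $\Delta=s\tau$. Rewards are Bernoulli, and arm $1$ has mean $1/2$. Under $\mathbb P_0$, arm $2$ has constant mean $1/2-\Delta$. Under $\mathbb P$, it has mean $1/2-\Delta+s\min\{n,2\tau\}$. Both instances are in $\mathcal M_{c,1}$.

Let $t=\lfloor s^{-2/3}\rfloor\le\tau/2$. Under $\mathbb P_0$ the curve is non-decreasing, so
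$$\Delta\,\mathbb P_0(I_t=2)\le R(\pi,t)/t\le\tau^{-2c/9+o(1)}.$$
For each fixed $k>1$, the likelihood ratio of the first $t$ rewards of arm $2$ has $k$-th moment at most $\exp(C_kt(st)^2)\le e^{C_k}$. Hölder's inequality gives $\mathbb P(I_t=2)\le C_k'\,\mathbb P_0(I_t=2)^{1-1/k}$. Since $k$ is arbitrary, the curve under $\mathbb P$ satisfies $m(t)\ge1/2-\tau^{-2c/9+o(1)}$.

No mean exceeds $1/2$ in the first $\tau$ pulls, so $m(\tau)\le1/2$. By concavity, every later increment of $m$ is at most $\tau^{-1-2c/9+o(1)}$. Therefore $m\le1/2+\Delta/4$ up to a horizon $T=\tau^{2-7c/9-o(1)}$.

Since $c<9/7$, we have $T/\tau\to\infty$, so always pulling arm $2$ earns at least $T(1/2+\Delta/2)$. The regret is at least $T\Delta/4=T^{1-\frac{9(c-1)}{18-7c}-o(1)}$. ∎

### A.2. Proofs of Section 5

We prove Theorem 3. Here $C$, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $(K,b,c)$. We fix $\eta$ first and $M$ afterwards. The notation $o(\cdot)$ refers to $M\to\infty$, uniformly in time and in the instance.

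Fix $t\ge1$ and write $Dv=v(t+2)-2v(t+1)+v(t)$. We must show $Dm\le0$. Put
$$y=y(t),\quad \ell=\ell(t),\quad \zeta=\frac1{M\ell^{5/2}},\quad W=\Big[\frac{t-1}2,\,t+1\Big],$$
$$\Delta_i=\mu^*-\mu_i^\infty,\quad \Delta=\max_i\Delta_i,\quad a_i=1+y\Delta_i,\quad n_i=N_{i,t-1}+1.$$
Let $\rho=\min\{P,1-P\}$ in the constant mode, and $\rho=1$ otherwise. In every mode, $\mathbb E\rho^{-3}\lesssim1$. Direct differentiation shows that $y(\cdot)$ is increasing and that $s^2y''(s)/y(s)=-\alpha(1-\alpha)+o(1)$.

**Step 1: second differences.** For a function $v$, let $\tilde v(t)=\int f(u)v(u(t-1))\,du$. Differentiating the kernel gives, for $k=1,2$,
$$|\tilde v(t+k)-\tilde v(t)|\lesssim t^{-1}\sup_W|v|,\qquad |D\tilde v|\lesssim t^{-2}\sup_W|v|.\tag{2}$$
These bounds are trivial for bounded $t$. Also, if $v$ is continuous on $W$ and $v''\le-a<0$ in its interior, then $D\tilde v\le-a/4$.

For a fixed arm $i$, abbreviate $p_k=p_i(t+k)$ and $\xi_k=\mathbf 1\{I_{t+k}=i\}$. Its means at rounds $t+1$ and $t+2$ are
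$$\mu_i(n_i)+\xi_0\gamma_i(n_i)\qquad\text{and}\qquad\mu_i(n_i)+(\xi_0+\xi_1)\gamma_i(n_i)-\xi_0\xi_1\kappa_i(n_i).$$
Since $\xi_k$ has conditional mean $p_k$, we obtain
$$Dm=\sum_i\mathbb E\big[\mu_i(n_i)Dp_i+\gamma_i(n_i)B_i-\kappa_i(n_i)\,p_2\xi_0\xi_1\big],\tag{3}$$
where $B_i=p_0(p_1-p_0)+(p_2-p_0)(\xi_0+\xi_1)-2(p_1-p_0)\xi_0$. The third term is never positive.

**Step 2: a good event.** Condition on the mode, $J$ and $P$. We have $\mu_i^\infty-\mu_i(n)\lesssim n^{-\alpha}$. For large $C_0$, Hoeffding's inequality therefore shows that the intervals at time $n$ contain the limits $\mu_i^\infty$, for all possible pull counts, except with probability $(M+n)^{-42}$. This event depends only on the reward table.

Let $\mathcal E$ be the intersection of three events.

(E1) The intervals are valid at all times $n\in[t/100,t+1]$. Then $\widehat\Delta_i\le\Delta_i$, so $p_i(s)\gtrsim\rho/a_i$ at all rounds $s\in[t/10,t+2]$.

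(E2) For all arms and rounds $s\in[t/5,t+2]$, we have $N_{i,s-1}+1\gtrsim\rho t/(a_i\ell)$.

(E3) If the mode is linear and $y\Delta\le1$, then $y|Z_i(\lceil s\rceil)+\Delta_i-\bar\Delta|\lesssim\zeta$ for all $i$ and all positive $s\in W$. Here $\bar\Delta$ is the average of the $\Delta_i$.

Condition (E2) is trivial when $\rho t/a_i\lesssim\ell$. Otherwise it follows with high probability from (E1) and the Chernoff bound on the rounds in $[t/10,t/5)$. For (E3), apply Azuma's inequality to the importance-weighted rewards, discarding rounds with $p_i(s)<1/C$; on (E1) there are none. The deviation is $O(\sqrt{\ell/t})$, and by (E2) the bias is $O((\ell/t)^\alpha)$. Altogether, $\mathbb P(\mathcal E^c)\lesssim(M+t)^{-40}$.

On $\mathcal E$, for the estimates used on $W$,
$$0\le y(\Delta_i-\widehat\Delta_i)\lesssim\zeta\sqrt{a_i/\rho},\qquad y\big(\mu_i^\infty-\mu_i(n_i)\big)\lesssim\zeta\sqrt{a_i/\rho},\qquad yt\gamma_i(n_i)\lesssim\zeta(a_i/\rho)^{3/2}.\tag{4}$$
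The first bound implies $a_i\lesssim(1+y\widehat\Delta_i)/\rho$. The resting allocation is used only when $y\widehat\Delta_i\lesssim1$. Hence, in both branches of the algorithm,
$$q_i(s)\lesssim\bar p_i:=\min\{1,1/(\rho a_i)\}\qquad(s\in W).\tag{5}$$

Equations (4) and (5) give $\mu^*-m(t)\lesssim1/y$, as claimed. Summing over $t$ gives the regret bound. Once concavity is known, comparing $m(t)$ with $m(\lceil t/2\rceil)$ gives the bound on the increments.

**Step 3: separated arms.** Suppose $y(t+1)\Delta>\eta$. Then $t$ is large, and
$$H:=\frac{y\Delta^2}{(1+y\Delta)^2}\gtrsim\frac{\eta^2}{y}.$$
On $\mathcal E$, (2) and (5) give $t^2|Dp_i|\lesssim\bar p_i$ and $t|B_i|\lesssim\bar p_i(p_0+\xi_0+\xi_1)$. The last factor has conditional expectation $O(\bar p_i)$. Since $\sum_iDp_i=0$, equations (3) and (4) give, conditionally on the mode, $J$ and $P$,
$$t^2Dm\le-t^2\sum_i\Delta_i\,\mathbb E\,Dp_i+C\rho^{-3}\zeta/y.$$
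By (2) and (5), the first term is $O(1/(\rho y))$. After weighting by their probabilities, the tilted and constant modes contribute at most $C\eta^3/y\lesssim\eta H$.

In the linear mode, let $\Phi$ be the function of Lemma 2. We claim that on $\mathcal E$,
$$\sum_i\Delta_iq_i(s)=\Phi(y(s))+O(\zeta/y+\eta H)\qquad(s\in W).$$
If inverse-gap weights are used, (4) shows that they have relative error $O(\zeta)$, and $\Phi(y(s))\lesssim1/y$. If the resting allocation is used, (4) forces $y\Delta\lesssim\eta$. Then (E3) shows that $q(s)$ agrees with the exact inverse-gap distribution up to $O(\zeta+y^2\Delta^2)$. This proves the claim.

By Lemma 2, the second derivative of $\Phi(y(s))$ on $W$ is at least $\Phi'(y(s))y''(s)\gtrsim H/t^2$. Step 1 now gives, for the whole policy,
$$t^2Dm\le-H/C+C(\eta H+\zeta/y).$$
This is negative for small $\eta$ and then large $M$.

**Step 4: nearly tied arms.** Suppose $y(t+1)\Delta\le\eta$. On $\mathcal E$ we then have $q=q^\circ$ throughout $W$.

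Put $n_0=\lceil t/2\rceil$, $\lambda_i=\mu_i(n_0)$, $\delta=\max_i\lambda_i-\min_i\lambda_i$, and $w_k=(\min\{k,t+1-k\}/t)^6$. We measure the slope and the curvature of the arms by
$$\Gamma=t\sum_i\gamma_i(n_0),\qquad \Xi=t\sum_i\sum_{k\le t}w_k\kappa_i(k),\qquad \Psi=\Gamma+\Xi.$$
Then $t\gamma_i(1)\le t^6\Psi$. Summation by parts gives $\Psi\lesssim t^{-\alpha}$, and so $y\Psi\lesssim\zeta$.

In the linear and tilted modes, let $n=N_{i,s-1}+1$ for a round $s\in[t/5,t+1]$. By (E1) and the Chernoff bound, $\mathbb P(n\le k)\lesssim(k/t)^6$. Applying this to another arm gives $\mathbb P(n>k)\lesssim((t+1-k)/t)^6$. Writing differences of $\gamma_i$ as sums of $\kappa_i$, we obtain
$$\mathbb E\big|\mu_i(n)-\lambda_i-(n-n_0)\gamma_i(n_0)\big|\le t\,\mathbb E|\gamma_i(n)-\gamma_i(n_0)|\lesssim\Xi.\tag{6}$$

*Removing the bad event.* We claim that replacing $q$ by $q^\circ$ in the first two terms of (3) changes $t^2Dm$ by at most
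$$C(M+t)^{-12}(\delta^2+\Psi).\tag{7}$$
In the linear mode we always have $p_i\gtrsim1/(1+y)$, so $|q^\circ|\lesssim t$ in every mode. Split $\mu_i(n_i)$ into $\lambda_i$ and a remainder of size at most $t\gamma_i(1)$. On $\mathcal E^c$, the remainder and the $\gamma_i$ term contribute $O(t^9\Psi\,\mathbb P(\mathcal E^c))$, which is within (7).

For the $\lambda_i$ term, put $Y=q(s)-q^\circ(s)$ with $s\in W$. Let $\mathbb P_0$ be the law of the history when all means equal the average $\bar\lambda$ of the $\lambda_i$. The coordinates of $Y$ sum to zero and the policy is symmetric, so $\mathbb E_0Y=0$. The event $\{Y\ne0\}$ has probability $O((M+t)^{-40})$ under both laws. By Cauchy–Schwarz, and because squared Hellinger distance is at most KL divergence,
$$|\mathbb EY|\lesssim t\,(M+t)^{-20}\sqrt{\mathrm{KL}(\mathbb P,\mathbb P_0)}\lesssim t^{3/2}(M+t)^{-20}(\delta+t^6\Psi),$$
where the divergence is over the first $t+1$ rounds. Since $|\langle\lambda,\mathbb EY\rangle|\lesssim\delta|\mathbb EY|$, the claim follows from (2). We omit errors of size (7) while treating the three modes.

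*Linear mode.* Importance weighting is unbiased, so (6) gives
$$\mathbb E\langle\lambda,q^\circ(s)\rangle=\bar\lambda+\frac{y(s)}K\sum_i(\lambda_i-\bar\lambda)^2+O(y\delta\Psi)\qquad(s\in W).$$
On $\mathcal E$, we have $|q_i(s)-1/K|\lesssim y\delta+\zeta$ by (E3). By (2) and (6), the remainder and the $\gamma_i$ term contribute $O((y\delta+\zeta)\Psi)$ to $t^2Dm$. The concavity of $y(\cdot)$ gives
$$t^2Dm\le-y\delta^2/C+C(y\delta+\zeta)\Psi\le-y\delta^2/C'+C'\zeta\Psi.\tag{8}$$
The last step uses the AM–GM inequality and $y\Psi\lesssim\zeta$.

*Tilted mode.* The smoothed resting allocation is $1/K+\tilde\theta(t)\chi_i$, where $\chi_i=\mathbf 1\{J=i\}-1/K$. Put $d=\tilde\theta(t)-\tilde\theta(t+1)$, $\sigma=td$ and $v=\mathbb E\chi_i^2$. We have $\theta'=-1/((M+s)\ell(s)^2)$ and $\theta''=(1+o(1))|\theta'|/(M+s)$. It follows that
$$\tilde\theta=\tfrac14+o(1),\qquad 0\le tD\tilde\theta\le(1+o(1))d,\qquad D\tilde\theta=o(d),\qquad \frac1{M\ell^2}\lesssim\sigma=o(1).$$

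By (6), replacing $\mu_i(n)$ by $\lambda_i+(n-n_0)\gamma_i(n_0)$ changes $t^2$ times the first two terms of (3) by $O(\sigma\Xi)$. Constant terms vanish because $\mathbb E\chi_i=0$. The coefficient of $\gamma_i(n_0)$ is therefore $\mathbb E[n_i\chi_i]D\tilde\theta+\mathbb EB_i$.

Up to round $t+2$, the policy leaves the resting allocation only if an interval fails. The expected number of affected rounds is $o(1)$. Hence
$$\mathbb E[n_i\chi_i]\le(1+o(1))\,tv/4,\qquad \mathbb EB_i=-(3+o(1))\,dv/4.$$
The coefficient is thus at most $-dv/4$, and
$$t^2Dm\le-\sigma\Gamma/C+C\sigma\Xi.\tag{9}$$

*Constant mode.* The first two terms of (3) vanish. With probability at least $1/2$, the reward table makes all intervals valid at all times. Given such a table, $J$ and $P$, the pulls up to round $t+2$ are i.i.d. A Beta integral gives
$$\mathbb E\big[P^3\,\mathbf 1\{\mathrm{Bin}(t-1,P)=k-1\}\big]=140\binom{t-1}{k-1}\frac{(k+5)!\,(t-k+3)!}{(t+9)!}\gtrsim\frac{w_k}t.$$
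Restricting the third term of (3) to these tables and to $J=i$ yields
$$t^2Dm\le-\Xi/C.\tag{10}$$

*Conclusion.* Average (8), (9) and (10) with the probabilities of the modes, and restore (7). Since $\sigma=o(1)$,
$$t^2Dm\le-\big(y\delta^2+\eta^3\sigma\Psi\big)/C+C\zeta\Psi+C(M+t)^{-12}(\delta^2+\Psi).$$
We have $\zeta=o(\sigma)$ and $(M+t)^{-12}=o(\min\{y,\sigma\})$. The right side is therefore non-positive for large $M$. ∎

### A.3. Proofs of Section 6

All implied constants in this subsection are absolute.

**Proof of Lemma 1.** Code a win as $+1$ and a loss as $-1$. If two means differ by $x\ge0$, the majority of $n=2k+1$ comparisons has expectation
$$\int_0^x(1-z^2)^k\,dz\Big/\int_0^1(1-z^2)^k\,dz.$$
The denominator equals $\prod_{i\le k}\frac{2i}{2i+1}$, and $(\frac{2i+1}{2i})^2\le\frac{2i+1}{2i-1}$. Increasing $n$ to $n'$ therefore multiplies the expectation by at most $\sqrt{n'/n}$.

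Let $u_r(x)$ and $h_r(x)$ be the expected outcomes of the level-$r$ test and match. Both are odd and non-decreasing. For $x\ge0$ we have $u_0\le0.08x$, $u_{r+1}\le\frac32u_r$ and $h_{r+1}=\frac34h_r+\frac14u_{r+1}$. By induction, $h_r\ge u_r/2$. Hence $h_{r+1}\le\frac32h_r$ and $1-h_{r+1}\ge\frac34(1-h_r)$, which together give
$$h_{r+1}\le\frac{2h_r}{1+h_r}.\tag{11}$$
The integral formula, Hoeffding's inequality and the recursion also give
$$\min\{1,xA^{r/2}\}\lesssim h_r(x)\lesssim xA^{r/2},\qquad \sum_{r:\,A^rx^2\ge1}(1-h_r(x))\lesssim1.\tag{12}$$

*Part 1.* Let $r\ge0$, and let $X,Y$ be the gains of two independent draws from $\pi_r$. Put $H(x)=\mathbb Eh_r(x-Y)$, so that $\pi_{r+1}$ has density $1+H$ with respect to $\pi_r$. For a threshold $z$, define
$$F_r(z)=\mathbb P(Y\le z),\qquad J_r(z)=\mathbb E[h_r(X-Y);\,Y\le z<X].$$
Oddness gives $F_{r+1}=F_r-J_r$, which proves stochastic monotonicity. Moreover,
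$$J_{r+1}(z)=\mathbb E\big[h_{r+1}(X-Y)(1+H(X))(1+H(Y));\,Y\le z<X\big].$$

Assume $F_r(z)>0$, fix $X=x>z$, and let $\bar h=\mathbb E[h_r(x-Y)\mid Y\le z]$. Then $H(x)\le\bar h$. As functions of $Y$, $h_{r+1}(x-Y)$ is non-increasing and $1+H(Y)$ is non-decreasing. Chebyshev's association inequality, (11) and Jensen's inequality give
$$\mathbb E\big[h_{r+1}(x-Y)(1+H(Y))\mid Y\le z\big]\le\frac{2\bar h}{1+\bar h}\Big(1-\frac{J_r}{F_r}\Big).$$
Therefore $J_{r+1}\le2J_r-2J_r^2/F_r$. Over $z<\Delta$, we have $\int J_r=d_r$ and $\int F_r=\Delta-g_r\le\Delta$. Cauchy–Schwarz gives $d_{r+1}\le2d_r-2d_r^2/\Delta$.

For $r\le0$ we have $g_r=A^{r/2}V$, where $V=K^{-1}\sum_aG_a^2$. Also $d_0\le0.08\operatorname{Var}_{\pi_0}(G)\le0.12V\le d_{-1}$. So $d_r\le\frac32d_{r-1}$ for all $r\le0$, which suffices because $d_{r-1}\le\Delta$. Stochastic monotonicity at these levels follows from $\pi_r(a)=(1+A^{r/2}G_a)/K$.

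*Part 2.* Put $\delta=\varepsilon\Delta/4$, and start at the first level with $A^r\delta^2\ge1$. From there on, $h_r(\delta)\gtrsim1$. Let $p_r=1-F_r(\Delta-\delta)$. As long as $F_r(\Delta-2\delta)\ge1/2$, we have $p_{r+1}-p_r\gtrsim p_r$. The sum of the $p_r$ over these levels is thus $O(1)$.

The mass of a best arm is always at least $1/K$. At each level it is multiplied by at least
$$1+h_r(\delta)(1-p_r)\ge2\exp\big(-p_r-(1-h_r(\delta))\big).$$
By (12), these levels number at most $\log_2K+O(1)$.

At each later level, $F_r(z)$ shrinks by a constant factor for every $z\le\Delta-3\delta$. After $O(\log(2/\varepsilon))$ more levels, $\Delta-g_r\le4\delta$. Since $A^{\log_2K}\le2K$, the claim follows.

*Part 3.* Let $k$ be the first level with $A^k\Delta^2\ge C_{1/4}K$. Then $k>r$, and Part 1 gives $\Delta/4\le g_k-g_r\le A^{k-r}d_r$.

*Part 4.* Any two means differ by at most $K\Delta$, and $\Delta^2/K\le V\le K^2\Delta^2$. This settles $r\le0$. With (12), it also gives the upper bound for $r\ge1$. For the lower bound, either $g_{r-1}\ge\Delta/2$, or the matches involving a best arm give $d_{r-1}\ge\frac{\Delta}{4K}h_{r-1}(\Delta/4)$. ∎

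**Proof of Theorem 4.** We use the fact that MOSS with horizon $n$ has expected regret $O(\sqrt{Kn})$ on every stationary instance [15]. We fix $\eta$ first. The notation $o(\cdot)$ refers to $M\to\infty$, uniformly in $K$, $j$ and the instance.

Let $v(s)$ be the expected gain at virtual time $s$, so that $m(t+1)=\bar\mu+\mathbb Ev(Ut)$. Define
$$\mathcal Sv(s)=(A+1)v(s)-Av(s/A)-v(As),$$
and likewise $\mathcal Sg_j=(A+1)g_j-Ag_{j-1}-g_{j+1}$ for sequences. By Lemma 3, concavity follows if $\int_{t/A}^t\mathcal Sv\ge0$ for all $t>0$.

Put $x_j=\Delta/\epsilon_j$. Since $t_j\asymp LA^j/\eta$, the definitions and Lemma 1 give
$$A^j\Delta^2\asymp\eta MKx_j^2,\qquad \mathcal Sg_j\ge(A-2)d_{j-1}+\frac{d_{j-1}^2}{2\Delta},\qquad g_j\le g_{j+1}\le3g_j.\tag{13}$$
In Stage 1, consider each arm's total minus the average total over a full run of $N$ sweeps. Let $Y$ be its largest deviation from its expectation, over all arms and sweeps. For $N\ge1$ we have $N\epsilon_j^2\ge\eta ML/2$. Hoeffding's maximal inequality gives
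$$\mathbb P(Y\ge N\epsilon_j/2)\le(MK)^{-10},\qquad \mathbb E[Y+1]=o(N\epsilon_j).\tag{14}$$

**Step 1: phases with $x_j<1/4$.** Part 4 of Lemma 1 and (13) give
$$g_j\gtrsim K^{-1}(MK)^{-1/2}\Delta^2A^{j/2}.\tag{15}$$
By (14), each of the phases $j-1,j,j+1$ is active with probability at most $(MK)^{-10}$. If all means were equal, every arm held after activation would be uniform. Pinsker's inequality therefore bounds its conditional expected gain by $O(K^2\Delta^2\sqrt{t_j})$ in absolute value. The same bound holds for passive play, by Part 4. In view of (15), treating these three phases as always passive changes $v$ by $o(g_j/L^2)$.

For the passive process, the gain during the preparation is $0$ or $g_{j-k}$, where the choice and $k\ge0$ depend only on $s/t_j$. Thus $\mathcal Sv\ge0$ there.

Now consider the main part. Put $w=\lceil8L\rceil$ and $\omega_j=\mathbb E_{\pi_j}\phi(G_+/\epsilon_j)$. We have $\mathbb E\widehat\omega=\omega_j+o(L^{-2})$. For $j\ge0$ this holds because $\phi$ is Lipschitz and $\widehat G$ has mean absolute error $O((\eta t_j)^{-1/2})$. For $j<0$ it holds because $\omega_j\le x_j^2\lesssim1/(\eta MK)$. Since $a$ is independent of $\widehat\omega$, the gain in the main part is
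$$\frac\eta w\sum_{k<w}g_{j-k}+\eta g_j+(1-2\eta)g_j\omega_j+o(g_j/L^2).\tag{16}$$
Part 4 and (15) give $g_{j-w}\le g_j/2$. By (13), applying $\mathcal S$ to the first term gives at least
$$\eta(A-2)(g_j-g_{j-w})/w\gtrsim\eta g_j/L^2.$$

We show that the next two terms together have non-negative $\mathcal S$. The function $u\mapsto\phi(\sqrt u)$ has derivative $(1+\sqrt u)^{-3}$, so
$$(A+1)\phi(x)-A\phi(x/\sqrt A)-\phi(\sqrt A\,x)\gtrsim\frac{x^3}{(1+x)^4}.\tag{17}$$
Write $x=x_j$ and $d=d_{j-1}$. On $G\le\Delta$, the function $\phi(G_+/\epsilon_{j+1})$ is non-decreasing with Lipschitz constant $O(x^2/\Delta)$. Stochastic monotonicity, (17) and Jensen's inequality give
$$\mathcal S\omega_j\ge(xg_j/\Delta)^3/C-Cx^2d/\Delta.$$
Next we use $0\le\omega_{j-1},\omega_j,\omega_{j+1}\le3x^2$ and the identity
$$\mathcal S(g\omega)_j=\omega_j\,\mathcal Sg_j+g_j\,\mathcal S\omega_j-Ad_{j-1}(\omega_j-\omega_{j-1})-d_j(\omega_{j+1}-\omega_j).$$
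They show that the two terms contribute at least
$$\frac{\eta d^2}{2\Delta}+\frac{x^3g_j^4}{C\Delta^3}-Cx^2d.$$

This is non-negative if $d\ge2Cx^2\Delta/\eta$, so assume the opposite. For large $M$, Part 3 and (13) then force $g_j\ge\Delta/2$. It now suffices to have $d\le x\Delta/(16C^2)$. If $x\le\eta/(32C^3)$, this follows from the assumed bound on $d$. For larger $x$, it follows from Part 2, which gives $d\le\Delta-g_{j-1}=o(\Delta)$.

In summary, $\mathcal Sv\gtrsim\eta g_j/L^2$ in the main part, and $\mathcal Sv\ge-o(g_j/L^2)$ in the preparation.

**Step 2: phases with $x_j\ge1/8$.** We first show that, whenever $x_j\ge1/16$, the gain in the main part is
$$\Delta\phi(x_j)+O(\eta\epsilon_j).\tag{18}$$
In an active phase, $|N'\Delta-N\epsilon_j|\le Y+1$, so $|N'/N-1/x_j|\le(Y+1)/(N\Delta)$. The map $z\mapsto\phi(1/z)$ is $2$-Lipschitz. The selected MOSS arm has conditional expected gap $O(\sqrt{K/(\eta t_j)})=o(\epsilon_j)$. By (14), active phases contribute an error $o(\epsilon_j)$.

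If $x_j\ge2$, a passive phase requires $Y\ge N\Delta/2$, which has probability $o(1/x_j)$. If $x_j\le2$, Part 2 gives $g_j=(1-o(1))\Delta$ and $\mathbb E\widehat\omega=\phi(x_j)+o(1)$. The passive gain is then $\Delta\phi(x_j)+O(\eta\Delta)$. This proves (18).

For $x_j\ge1/8$ and small $\eta$, (17) and (18) give $\mathcal Sv\gtrsim\epsilon_j$ in the main part. In the preparation we use $\mathcal Sv\ge-(A+1)(\Delta-v)$, together with
$$\int_{\text{preparation}}(\Delta-v)\lesssim\eta t_j\epsilon_j.\tag{19}$$
This bound is immediate if $x_j\le2$. Otherwise, the sweeps cost at most $\eta t_j(\epsilon_j+\mathbb E[Y+1]/N)$, while MOSS and passive play cost $o(t_j\epsilon_j)$.

**Step 3: conclusion.** A window $[t/A,t]$ meets at most two consecutive phases. Either both fall under Step 1 or both fall under Step 2. Main parts fill at least half of the window. Hence $\int_{t/A}^t\mathcal Sv\ge0$ for small $\eta$ and then large $M$, and the policy is rising.

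In every phase, $\int(\Delta-v)\lesssim t_j\epsilon_j$. This is trivial for $x_j\le1$, and follows from (18) and (19) otherwise. Since $U$ has a bounded density on $[A^{-3},1]$, we get $\mu^*-m(t+1)\lesssim\sqrt{MKL/t}$. Summing over $t$ proves the regret bound. ∎

## Appendix B. Technical Lemmas

**Lemma 2.** *Let $\Delta_1,\dots,\Delta_K\ge0$ have minimum $0$ and maximum $\Delta>0$. Put $w_i=1/(1+y\Delta_i)$, $S=\sum_iw_i$ and $\Phi(y)=\sum_i\Delta_iw_i/S$. Then $\Phi$ is convex on $[0,\infty)$, and $-\Phi'(y)\ge\Delta^2/(K(1+y\Delta))^2$.*

**Proof.** Let $k$ be the number of distinct positive $\Delta_i$. The rational function $S(y)$ has degree $k$ and has $k$ negative poles. It is strictly decreasing between poles and has a positive limit at $\pm\infty$. Its zeros are therefore $k$ simple negative numbers $z$.

The function $\Phi=(K/S-1)/y$ is regular at $0$, vanishes at infinity, and has residue $K/(zS'(z))>0$ at each $z$. It is thus a positive combination of the convex functions $1/(y-z)$.

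Differentiation gives $-\Phi'=\sum_{i<j}\big(w_iw_j(\Delta_i-\Delta_j)/S\big)^2$. Keep the pair with gaps $0$ and $\Delta$, and use $S\le K$. ∎

**Lemma 3.** *Let $v$ be bounded and measurable on $[0,\infty)$, with $v(s)\to v(0)=0$ as $s\to0$. If $\int_{t/A}^t\mathcal Sv(s)\,ds\ge0$ for all $t>0$, then $t\mapsto\mathbb Ev(Ut)$ is concave on $[0,\infty)$.*

**Proof.** Put $v_0=v$ and $v_k(t)=\mathbb Ev_{k-1}(U_kt)$ for $k=1,2,3$. Then $v_1$ is continuous, and the hypothesis says that $\mathcal Sv_1\ge0$. The densities of $U_2$ and $U_3$ give
$$v_2'(t)=\frac{v_1(t)-v_1(t/A)}{t\log A},\qquad v_3'(t)=\frac1{A-1}\int_{t/A}^t v_2'(s)\,\frac{ds}s.$$
Hence
$$v_3''(t)=-\frac{\mathcal Sv_1(t/A)}{(A-1)\,t^2\log A}\le0.$$
Finally, $v_3$ is continuous at $0$. ∎
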